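# Creases obey a Read–Shockley law under shrinkage-based Hessian regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order regularizers favour images made of smooth pieces that meet along creases. The Hessian–Schatten norm charges a crease the same amount in every direction. Its non-convex variant, the $q$-shrinkage Hessian–Schatten (QSHS) penalty, is also built from a rotation-invariant integrand, but it is evaluated on a pixel grid. We ask what it charges for a slightly tilted crease as the grid is refined. We identify the continuum limit on all functions of bounded Hessian. In this limit, tilting a crease by an angle $\alpha$ away from a grid axis raises its cost by an amount of exact order $\alpha\log(1/\alpha)$, as in the Read–Shockley law for grain boundaries. Our upper and lower constants differ by a factor below $\sqrt2$. This factor tends to 1 for strong creases, and equals 1 for firm thresholding once the penalty saturates. We also show that $\alpha\log(1/\alpha)$ is a modulus of continuity of the cost in every direction, and we find the best constant valid for all such penalties.

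## 1 Introduction

Total variation produces piecewise constant images, and second-order regularizers were introduced to avoid this. The Hessian–Schatten (HS) norm [1] is one of them. Its typical singularities are *creases*, which are curves across which the intensity is continuous and the gradient jumps. Its continuum theory is developed in [2, 3]. Ghulyani and Arigovindan [4] obtained sharper reconstructions by applying the shrinkage penalty of [5] to the singular values of the discrete Hessian. They also noted that the integral analogue of their QSHS penalty is rotation invariant. However, a non-convex sum need not converge to its integral analogue. It is therefore natural to ask how the cost of a crease depends on its direction on a fine grid.

Continuum limits of non-convex *first* differences are well understood; see for example [6]. Their edge costs may be anisotropic, but lower semicontinuity makes them convex in the normal, and hence Lipschitz in the angle [7, Ch. 5]. For *second* differences, the closest works we know concern the Blake–Zisserman model. Braides [8] found its limit in one dimension. In two dimensions, Braides, Defranceschi and Vitali [9] proved compactness and two-sided bounds, and found the limit on a special class of functions.

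The answer for QSHS resembles a law of crystal physics. Read and Shockley [10] predicted the energy $\alpha\log(1/\alpha)$ for a boundary between grains misoriented by $\alpha$. This scaling was proved in [11, 12], and leading constants were computed in [13, 14], in models that include dislocations from the start. It is also known in materials science that a step on an interface can act as a dislocation [15]. Our model has only a single-valued image and an energy of at most linear growth, so these defects must be extracted from an arbitrary pixel array. To our knowledge, no such law has been obtained for an image regularizer. The contributions of this work are:

1. the $\Gamma$-limit of the QSHS penalty on all functions of bounded Hessian, including the Cantor part;
2. the exact cost of axis-parallel creases and of one family of diagonal creases;
3. a log-Lipschitz bound on the cost in every direction; and
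4. a two-sided Read–Shockley law at the axes, with explicit constants.

The convergence proof uses the blow-up method [16]. The lower bound in item 4 uses the ball construction of Jerrard [17] and Sandier [18].

### 1.1 Organization of the paper

Section 2 defines the penalty and the cost of a crease. Section 3 states the results, and Section 4 evaluates them for $q=1/2$. All proofs are in Section 5.

## 2 Formulation

### 2.1 Discrete Hessian

An image is a function $u$ on the grid $h\mathbb Z^2$, identified with its piecewise constant extension. On the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ we take $1/h\in\mathbb N$. We use the forward differences of [1]:
$$\Delta_ku(x)=u(x+he_k)-u(x),\qquad \nabla_hu=(\Delta_1u,\Delta_2u)/h,\qquad \mathcal Hu=(\Delta_k\Delta_lu)_{k,l=1,2}.$$
The fields $p=\nabla_hu$ and $H=\mathcal Hu/h$ satisfy
$$p(x+he_k)=p(x)+H(x)e_k.\tag{1}$$
We write $\|H\|_*=\sigma_1(H)+\sigma_2(H)$ for the sum of the singular values.

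### 2.2 Shrinkage penalty

For $0<q<1$, the $q$-shrinkage with threshold $\lambda$ is $x\mapsto\operatorname{sign}(x)(|x|-\lambda^{2-q}|x|^{q-1})_+$. By [5], the penalty it induces is $\lambda g_q(|t|/\lambda)$, where for $x\ge1$
$$t=x-x^{q-1},\qquad g_q(t)=\frac{x^q-1}{q}+\frac{1-x^{2q-2}}2,\qquad g_q'(t)=x^{q-1}.\tag{2}$$
We use only the following properties, which we assume throughout:

- $g\in C^1[0,\infty)$ is concave and non-decreasing, and $g(0)=0$;
- $g'(0)=1$, and $g'(t)<1$ for $t>0$.

They also hold for the firm-thresholding penalty of [5], which is constant for large $t$. Put $f(H)=g(\sigma_1(H))+g(\sigma_2(H))$. Since $g$ is subadditive, $g(\|H\|_*)\le f(H)\le\|H\|_*$.

**Literature Theorem 2.1** (Rotfel'd; see [19, Ch. IV]). *If $g$ is concave and non-decreasing with $g(0)=0$, then $f(A+B)\le f(A)+f(B)$ for all matrices $A,B$.*

### 2.3 The QSHS penalty and its crease tension

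Second differences have size $h$ on a crease and size $h^2$ in smooth regions. We therefore take the threshold $\lambda=h$. The QSHS penalty on a set $A$ is then
$$F_h(u;A)=\sum_{x\in A\cap h\mathbb Z^2}h\,f(\mathcal Hu(x)/h).$$
We omit $A$ when $A=\mathbb T^2$. A threshold $ch$ gives $cF_h(u/c)$, so it is covered as well.

The straight crease with strength $a\ge0$ and unit normal $\nu$ is $w_{a,\nu}(x)=a(x\cdot\nu)_+$.

**Definition 2.1** (Crease tension).
$$\theta(a,\nu)=\liminf_{T\to\infty}\frac1{2T}\inf\Big\{\sum_{r\in\mathbb Z^2,\ |r|<T}f(\mathcal HU(r))\ :\ U(r)=w_{a,\nu}(r)\text{ for }|r|\ge T-3\Big\}.$$

Thus $\theta$ is the cost per unit length of the best rendering of the crease in pixels. The infimum is upper semicontinuous in $(a,\nu)$, so $\theta$ is Borel. The choice $U=w_{a,\nu}$ gives $\theta\le Ca$. The tension is unchanged by $\nu\mapsto-\nu$ and by exchanging the two coordinates.

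## 3 The cost of a crease on a fine grid

### 3.1 Convergence guarantees

Let $BH$ be the space of $u\in W^{1,1}(\mathbb T^2)$ whose Hessian $D^2u$ is a finite measure. Such functions are continuous [20]. The Hessian has a part $\pm a\,\nu\otimes\nu\,\mathscr H^1$ carried by the jump set $J$ of $\nabla u$, where $\mathscr H^1$ denotes length. The remainder $D^d\nabla u$ consists of the absolutely continuous and Cantor parts. Writing $|\cdot|_*$ for total variation with respect to $\|\cdot\|_*$, define
$$F(u;A)=|D^d\nabla u|_*(A)+\int_{J\cap A}\theta(a,\nu)\,d\mathscr H^1 .$$

**Theorem 1.** *Let $u\in BH$.*

*(i) If $u_h\to u$ uniformly, then $\liminf F_h(u_h)\ge F(u)$. If $g$ is unbounded, as $g_q$ is, it suffices that $u_h\to u$ in $L^1$ with $\sup_h\|u_h\|_\infty<\infty$.*

*(ii) There are images $u_h\to u$ uniformly with $F_h(u_h)\to F(u)$.*

Away from creases, the limit is the convex, rotation-invariant HS norm. The grid survives only in $\theta$.

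**Proposition 1.** *The tension is 1-Lipschitz in $a$, and $\theta(a,\nu)\le a$. Moreover,*
$$\theta(a,e_1)=\theta(a,e_2)=g(a),\qquad \theta\Big(a,\frac{e_1+e_2}{\sqrt2}\Big)=\frac{g(\sqrt2a)}{\sqrt2}.$$

For $a>0$ the diagonal value is strictly smaller, so $F$ is not rotation invariant.

### 3.2 The Read–Shockley law

**Theorem 2.** *There is an absolute constant $C$ such that, if $\nu$ and $\nu'$ make an angle $\alpha\in(0,1]$, then*
$$|\theta(a,\nu)-\theta(a,\nu')|\le 2a\,\alpha\log\frac1\alpha+Ca\,\alpha .$$

Our main result shows that the logarithm is really present.

**Theorem 3.** *Let $a>0$ and $\kappa=g'(a)\in[0,1)$. Let $\nu_\alpha$ make an angle $\alpha$ with a grid axis, on either side. As $\alpha\downarrow0$,*
$$2a\sqrt{1-\kappa}-o(1)\ \le\ \frac{\theta(a,\nu_\alpha)-g(a)}{\alpha\log(1/\alpha)}\ \le\ 2a\sqrt{1-\kappa^2}+o(1).$$

The two constants have ratio $\sqrt{1+\kappa}$. For $q$-shrinkage, $\kappa\sim a^{q-1}\to0$ as $a\to\infty$. For firm thresholding and large $a$, we have $\kappa=0$ and the quotient converges to $2a$. In particular, the constant 2 in Theorem 2 cannot be lowered.

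A data-fitting term that is Lipschitz in the angle changes only by $O(\alpha)$. Among rotations of a straight crease, the grid-aligned one is therefore a strict local minimizer of the limiting restoration cost. This holds for all data and every positive regularization weight, although the axis is not the cheapest direction.

The mechanism is as follows. Concavity confines the crease to a single row of pixels, so a tilted crease becomes a staircase with one step every $1/\alpha$ pixels. Each step creates an intensity mismatch $a$ between the two sides. Absorbing this mismatch requires a Hessian of size $a/r^2$ at distance $r$, which costs about $a\log(1/\alpha)$.

We do not determine the exact constant when $\kappa>0$, nor whether other rational directions have such cusps.

## 4 Numerical values

The table evaluates (2), Proposition 1 and Theorem 3 at $q=1/2$, the value used in [4]. No simulation is involved.

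| $a$ | $\kappa$ | axis tension | diagonal tension | $2\sqrt{1-\kappa}$ | $2\sqrt{1-\kappa^2}$ |
|---|---|---|---|---|---|
| 3.5 | 0.50 | 2.375 | 2.154 | 1.414 | 1.732 |
| 15.75 | 0.25 | 6.469 | 5.630 | 1.732 | 1.936 |
| 99.9 | 0.10 | 18.495 | 15.751 | 1.897 | 1.990 |

## 5 Theoretical Results and Proofs

Below, $\zeta$ is a fixed smooth, even probability density supported in $[-1,1]$. The constant $C$ may change from line to line.

### 5.1 Properties of the discrete penalty

Let $\chi$ be smooth with values in $[0,1]$, and let $v=u_1-u_2$. The product rule for differences and Literature Theorem 2.1 give the gluing estimate
$$\begin{aligned}F_h(\chi u_1+(1-\chi)u_2;A)\le{}&F_h(u_1;A\cap\{\chi>0\})+F_h(u_2;A\cap\{\chi<1\})\\&+C\|\nabla\chi\|_\infty\|\nabla_hv\|_{L^1(G)}+C\|\nabla^2\chi\|_\infty\|v\|_{L^1(G)},\end{aligned}\tag{3}$$
where $G$ is a $Ch$-neighbourhood of $\operatorname{supp}\nabla\chi$.

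For $u\in BH$, let $S_hu$ be the samples of $u$ mollified at scale $\sqrt h$. Then $S_hu\to u$ uniformly and $\nabla_hS_hu\to\nabla u$ in $L^1$. For closed $A$,
$$\limsup_{h\to0}F_h(S_hu;A)\le|D^2u|_*(A).\tag{4}$$
Indeed, $f\le\|\cdot\|_*$, and by Taylor's formula the error in passing from sums of differences to integrals of derivatives is $O(\sqrt h)\,|D^2u|_*(\mathbb T^2)$.

**Lemma 1.** *For a periodic image $v$, for $k=1,2$ and for $0<t\le T$,*
$$\|\Delta_kv/h\|_1\le t+\frac{2\|v\|_\infty F_h(v)}{g(T)}+2\Big(\frac{T\|v\|_1F_h(v)}{g(t)}\Big)^{1/2}.$$

*Proof.* On one grid line in direction $e_k$, let $d_i$ be the slopes and put $E=\sum_ig(|d_{i+1}-d_i|)$. The sum of $hE$ over all lines is at most $F_h(v)$.

Consider the maximal runs on which $d_i$ has a constant non-zero sign. A run has a peak $P=\max|d_i|$ and a rise $z=h\sum|d_i|\le2\|v\|_\infty$. Between the peak and the first index after the run, the slope changes by at least $P$. Hence $\sum g(P)\le E$.

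Runs with $P\le t$ have total rise at most $t$. There are at most $E/g(T)$ runs with $P>T$. There are at most $E/g(t)$ other runs, and on each of them the linear interpolant satisfies $z^2/4\le\int|v||v'|\le T\int|v|$. Sum over runs and lines, and apply the Cauchy–Schwarz inequality. ∎

### 5.2 Proof of convergence

**Literature Theorem 5.1** ([7, Chs. 2–3]). *Let $p\in BV(\mathbb T^2;\mathbb R^2)$ have jump set $J$ and traces $p^\pm$.*

*(a) For $\mathscr H^1$-a.e. $x\in J$, as $\rho\to0$, the functions $y\mapsto p(x+\rho y)$ converge in $L^1_{loc}$ to the function equal to $p^\pm$ on $\{\pm y\cdot\nu>0\}$. Also $|Dp|_*(B(x,\rho))/2\rho\to|p^+-p^-|$. For any finite measure $\mu$, the ratio $\mu(B(x,\rho))/2\rho$ tends, $\mathscr H^1$-a.e. on $J$, to the density of $\mu$ with respect to $\mathscr H^1|_J$.*

*(b) The approximate limit $\tilde p$ exists $|D^dp|$-a.e., and $D^d(\Phi\circ p)=\nabla\Phi(\tilde p)D^dp$ for $\Phi\in C^1_c$.*

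Apply (a) to $p=\nabla u$, and use Poincaré's inequality and the continuity of $u$. For a.e. $x\in J$ we obtain functions $w_{x,\rho}=\text{affine}\pm w_{a,\nu}(\cdot-x)$ such that, on $B(x,\rho)$,
$$\|\nabla(u-w_{x,\rho})\|_1=o(\rho^2),\qquad\|u-w_{x,\rho}\|_1=o(\rho^3),\qquad\|u-w_{x,\rho}\|_\infty=o(1).\tag{5}$$

*Proof of Theorem 1.* For (i), we may pass to a subsequence along which $F_h(u_h)$ is bounded and the measures $F_h(u_h;\cdot)$ converge weakly to a measure $\mu$. We prove
$$\mu\ge F(u;\cdot).\tag{6}$$
The differences $v_h=u_h-S_hu$ have bounded energy. Under either hypothesis in (i), Lemma 1 gives $\nabla_hv_h\to0$ in $L^1$. Hence $\nabla_hu_h\to\nabla u$ in $L^1$.

**Step 1, the jump part.** Fix $x\in J$ at which (a) and (5) hold. Choose $\rho_j\to0$, then choose $h_j\ll\rho_j$ by a diagonal argument. Rescale $u_{h_j}$ about the grid point nearest to $x$, dividing lengths and intensities by $\rho_j$. Remove the affine part and the sign in (5).

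This gives images $v_j$ on grids of size $k_j=h_j/\rho_j$. They converge to $w_{a,\nu}$ in $L^1(B(0,1))$ together with their gradients, and
$$F_{k_j}(v_j;B(0,1))\le\mu(\bar B(x,\rho_j))/\rho_j+o(1).$$
Glue $v_j$ to the samples of $w_{a,\nu}$ in the ring $1-2\eta<|y|<1-\eta$. By (3), this adds at most $Ca\eta+o(1)$. After rescaling, the result is admissible in Definition 2.1 with $T=1/k_j$. Letting $\eta\to0$, we find that the density of $\mu$ at $x$ is at least $\theta(a,\nu)$.

**Step 2, the diffuse part.** Fix $\delta>0$ and a matrix $Z$ of operator norm at most 1. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 near 0, vanishes on $[\delta,\infty)$, and satisfies $|t\chi'(t)|\le\delta$. Let $\Phi(p)=\chi(|p|)Zp$.

Given $p$ and $H$, let $t$ be the largest norm among $p$, $p+He_1$ and $p+He_2$. Each of these three points $p'$ satisfies
$$|\chi(|p'|)-\chi(t)|\,|p'|\le\delta|p'|\log(t/|p'|)\le\delta(t-|p'|)\le2\delta\|H\|_*.$$
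Since $|\operatorname{tr}ZH|\le\|H\|_*$ and $|\Phi|\le\delta$, it follows for small $\delta$ that
$$\Big|\sum_k\big(\Phi_k(p+He_k)-\Phi_k(p)\big)\Big|\le(1+8\delta)\min(\|H\|_*,4\delta)\le c_\delta f(H),\qquad c_\delta=\frac{1+8\delta}{g'(4\delta)}.$$
Using (1) and summing by parts against a test function, we get $|\operatorname{div}\Phi(\nabla u-p_0)|\le c_\delta\mu$ for every $p_0\in\mathbb R^2$.

By (b), $|\operatorname{tr}(ZD^d\nabla u)|\le c_\delta\mu$ on the set where the approximate limit of $\nabla u$ is near $p_0$. Let $p_0$ and $Z$ range over countable dense sets, and let $\delta\to0$. This gives $|D^d\nabla u|_*\le\mu$. The jump and diffuse parts are mutually singular, so (6) and (i) follow.

**Step 3, recovery of a straight crease.** Fix $a,\eta>0$. Take $T$ large and an admissible $U$ with energy at most $2T(\theta+\eta a)$. Let $w$ be any translate of $w_{a,\nu}$, and mark points $z$ on its crease line at spacing $2T+6\sqrt T$.

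Place a copy of $U$ at the lattice point nearest to each $z$, and glue it to $w$ in the ring $T+\sqrt T<|r-z|<T+2\sqrt T$. In this ring the two functions differ by at most $a$. Their gradients differ only within a bounded distance of the line. By (3), the additional energy is at most $Ca\sqrt T$ per copy.

For large $T$, the resulting image $V$ has energy at most $\theta+2\eta a$ per unit length. The difference $V-w$ is bounded and supported in a strip. Rescaling to the grid $h\mathbb Z^2$, we approximate any straight crease with this energy, uniformly and with gradients converging in $L^1_{loc}$.

**Step 4, recovery of $u$.** For a.e. $x\in J$, all sufficiently small discs $B=B(x,\rho)$ satisfy
$$|D^2u|_*\big(\bar B\setminus B(x,(1-\eta)\rho)\big)\le3\eta\rho a,\qquad\rho a\le|D^2u|_*(B),\qquad2\rho\,\theta(a,\nu)\le F(u;J\cap B)+\eta\rho a,$$
where $a$ and $\nu$ are taken at $x$.

In such a disc, glue the approximation of $w_{x,\rho}$ from Step 3 to $S_hu$, inside the outer ring of width $\eta\rho$. For small $\rho$, (5) shows that as $h\to0$ the error terms in (3) are at most $\eta\rho a$. It also shows that the uniform distance to $u$ is at most $\eta$.

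By the Vitali–Besicovitch covering theorem, finitely many such discs with disjoint closures cover $J$ up to $|D^2u|_*$-measure $\eta$. Use $S_hu$ outside them. Then (4) gives
$$\limsup F_h(u_h)\le F(u)+C\eta\big(1+|D^2u|_*(\mathbb T^2)\big).$$
A diagonal argument proves (ii). ∎

By (6), the energy measures of a sequence as in (ii) converge to $F(u;\cdot)$. Adding $S_hv$ to such a sequence, or taking a diagonal sequence, gives for open $A$
$$F(u+v;A)\le F(u;\bar A)+|D^2v|_*(\bar A),\qquad F(u;A)\le\liminf_lF(u_l;\bar A).\tag{7}$$
Here all functions lie in $BH$, $u_l\to u$ uniformly, and $\sup_l F(u_l)<\infty$. After multiplication by a cut-off, (7) applies on small discs to functions defined in the plane.

### 5.3 Properties of the crease tension

*Proof of Proposition 1.* The first inequality in (7), applied to two creases on the same line, gives the Lipschitz bound. Since $\theta(0,\nu)=0$, it also gives $\theta\le a$.

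The samples of $w_{a,e_2}$ have Hessian $ae_2\otimes e_2$ on one row and zero elsewhere. Conversely, an admissible $U$ has $\sum H_{22}=a$ in each of $2T-O(1)$ columns, and each such column costs at least $g(a)$. Hence $\theta(a,e_2)=g(a)$.

For $\nu=(e_1+e_2)/\sqrt2$, the samples have Hessian $\sqrt2a\,\nu\otimes\nu$ on the line $r_1+r_2=-1$ and zero elsewhere. This gives the upper bound.

For the lower bound, consider the two partitions of $\mathbb Z^2$ into paths whose steps alternate between $e_1$ and $e_2$. Each site is left by $e_1$ in one partition and by $e_2$ in the other. Each partition has $\sqrt2T-O(1)$ paths along which $\nu\cdot p$ rises from $0$ to $a$ inside the disc. On such a path, $\sum g(\sqrt2|\nu\cdot He_k|)\ge g(\sqrt2a)$, where $e_k$ is the step taken. By concavity,
$$\tfrac12\sum_kg(\sqrt2|\nu\cdot He_k|)\le g(|H\nu|)\le f(H).$$
Averaging over the two partitions finishes the proof. ∎

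*Proof of Theorem 2 and of the upper bound in Theorem 3.* Since $\theta\le a$, we may assume that $\varepsilon=\tan\alpha$ is small. Use orthonormal coordinates in which $\nu=(0,1)$ and $\nu'$ is parallel to $(-\varepsilon,1)$. We build a staircase whose terraces have normal $\nu$.

**Step 1, the staircase.** For a large constant $A$, put
$$\ell(y)=\sqrt{y_2^2+A^2\varepsilon^2},\qquad s(y)=\int\lfloor y_1-t\ell(y)\rfloor\zeta(t)\,dt,\qquad\bar r=A\varepsilon+\operatorname{dist}(y,\mathbb Z\times\{0\}).$$
Then $s(y_1+1,y_2)=s(y)+1$ and $|s-y_1|\le1$. Moreover,
$$|\nabla s|\le C(1+\bar r^{-1}),\qquad|\nabla^2s|\le C\bar r^{-2}.\tag{8}$$
To see this where $\ell\le1$, note that the $j$-th derivatives are $O(\ell^{-j})$ and vanish unless $\bar r\le3\ell$. Where $\ell\ge1$, the Fourier series of $s-y_1+\frac12$ shows that it decays rapidly in $\ell$ with all its derivatives.

Fix $A$ so that $\varepsilon|\nabla s|\le\frac12$. Then $\Theta(y)=(y_1,y_2+\varepsilon s(y))$ is a diffeomorphism. It maps the axis $y_2=0$ onto a staircase, and $D\Theta=I$ on this axis at distance more than $A\varepsilon$ from the integers.

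**Step 2, the field around a step.** Let $\varphi$ be smooth on $[0,\pi]$, with $\varphi(0)=0$ and $\varphi(\pi)=\frac12$. In polar coordinates $(r,\vartheta)$, let $\Lambda_0=\varphi(\vartheta)$ for $0<\vartheta<\pi$, and $\Lambda_0=\varphi(\vartheta+\pi)-\frac12$ for $-\pi<\vartheta<0$.

Let $\chi(r)$ be a cut-off supported in $(2A\varepsilon,\frac14)$ and equal to 1 on $[4A\varepsilon,\frac18]$, with $|\chi^{(j)}|\le Cr^{-j}$. The function
$$\Psi=\chi\,(\Lambda_0+s1_{y_2>0})$$
is continuous. Indeed, within the support of $\chi$, we have $s=0$ on the positive axis and $s=-1$ on the negative axis. Extend $\Psi$ with period 1 in $y_1$, and define
$$v(\Theta(y))=a(y_2)_++a\varepsilon\Psi(y).$$

The function $v$ has period $(1,\varepsilon)$, and $v(lx)/l\to a(x_2-\varepsilon x_1)_+$ uniformly as $l\to\infty$. Let $\mathcal E$ be the value of $F$ on one period of $v$. By (7) and Proposition 1,
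$$\theta(a,\nu')\le\mathcal E+a\varepsilon^2.\tag{9}$$

**Step 3, the energy.** On each side of the staircase, $v$ is an affine function plus $a\varepsilon\Lambda\circ\Theta^{-1}$. Here $\Lambda=\Psi-s1_{y_2>0}$ also satisfies the bounds (8). Replacing $\Theta$ by the identity changes the integral of $\|\nabla^2(\Lambda\circ\Theta^{-1})\|_*$ over one period by at most
$$C\varepsilon\int(1+\bar r^{-1})\bar r^{-2}\,dy\le C.$$
The region outside the annulus $4A\varepsilon\le r\le\frac18$ also contributes at most $C$. In the annulus, $\Lambda=\Lambda_0$, whose Hessian in the polar frame is
$$r^{-2}\begin{pmatrix}0&-\varphi'\\-\varphi'&\varphi''\end{pmatrix}.$$
The diffuse part of $\mathcal E$ is therefore at most
$$2a\varepsilon\log\frac1\varepsilon\int_0^\pi\sqrt{\varphi''^2+4\varphi'^2}\,d\vartheta+Ca\varepsilon.$$

The part of the crease with $|y_1|\le2A\varepsilon$ costs at most $Ca\varepsilon$. The rest has normal $\nu$ and strength
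$$a-a\varepsilon\,\frac{\chi(|y_1|)}{|y_1|}\int_0^\pi\varphi''\,d\vartheta,$$
which is positive if $A$ is large enough.

For Theorem 2, take $\varphi=\vartheta/2\pi$. Then $\mathcal E\le\theta(a,\nu)+2a\varepsilon\log(1/\varepsilon)+Ca\varepsilon$ with an absolute constant $C$. Apply (9), and then exchange $\nu$ and $\nu'$.

For Theorem 3, $\nu$ is a grid axis, so $\theta(t,\nu)=g(t)\le g(a)+\kappa(t-a)$. Hence
$$\mathcal E\le g(a)+2a\varepsilon\log\frac1\varepsilon\int_0^\pi\Big(\sqrt{\varphi''^2+4\varphi'^2}-\kappa\varphi''\Big)d\vartheta+C_\varphi a\varepsilon.$$
Choose $\varphi$ with $\varphi''=2\kappa\varphi'/\sqrt{1-\kappa^2}$. The integrand becomes $2\sqrt{1-\kappa^2}\,\varphi'$, whose integral is $\sqrt{1-\kappa^2}$. Now apply (9). ∎

### 5.4 Proof of the lower bound in Theorem 3

By symmetry, take the axis $e_2$. By Theorem 2, it suffices to treat $\nu$ parallel to $(-\varepsilon,1)$ with $\varepsilon\ne0$ rational. Put $b=\sqrt{1-\kappa}$.

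We consider images $U$ on $\mathbb Z^2$ with a period $(n,m)$, where $n>0$ and $m/n=\varepsilon$, that equal $a(r_2-\varepsilon r_1)_+$ outside a strip about the crease line. Let $p$ and $H$ be as in (1), with $h=1$. Sums, counts and area integrals are taken over one period unless stated otherwise.

In each column, $p$ goes from $0$ to $p^+=(-a\varepsilon,a)$. The column energy $E_i=\sum_jf(H(i,j))$ is thus at least $g(a)$. Define the excess
$$X=\sum_i(E_i-g(a)).$$

**Lemma 2.** *For each $\eta\in(0,1)$ there are $\varepsilon_0>0$ and $C_\eta$, depending only on $\eta$, $a$ and $g$, such that every such image with $0<|\varepsilon|\le\varepsilon_0$ satisfies $X>0$ and*
$$(1+3\eta)X\ge2ab\,|m|\log\frac n{C_\eta X}.\tag{10}$$

We first deduce the lower bound. Either $X/n\ge|\varepsilon|\log^2|\varepsilon|$, or the opposite inequality can be inserted in the logarithm in (10). In both cases,
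$$X/n\ge(2ab-o(1))\,|\varepsilon|\log(1/|\varepsilon|)\quad\text{as }\varepsilon\to0,$$
uniformly in $U$.

Now take nearly optimal images in Definition 2.1 for the strength $a\sqrt{1+\varepsilon^2}$. Repeat their deviations from the straight crease with a period of length $2T+O_\varepsilon(1)$. As $T\to\infty$, Proposition 1 gives
$$\liminf X/n\le\theta(a,\nu)-g(a)+Ca\varepsilon^2.$$
The lower bound in Theorem 3 follows.

*Proof of Lemma 2.* We choose, in this order, a small $\delta<a/8$, a large $R\ge6$, and a small $L\le b/(10R)$. They depend only on $\eta$, $a$ and $g$. Constants written $C$ do not depend on them. Assume $a|\varepsilon|\le\delta/4$.

**Step 1, quiet columns.** The function $t\mapsto g(t)+g(a-t)-g(a)$ is concave and symmetric on $[0,a]$, and it is positive in the interior. Let $\omega>0$ be its value at $\delta/8$. Call column $i$ *quiet* if $E_i-g(a)<\omega$.

The numbers $\|H(i,j)\|_*$ in a column sum to at least $a$. In a quiet column, subadditivity shows that they cannot be split into two groups that each sum to at least $\delta/8$. Let $j(i)$ be the first index at which their partial sum reaches $\delta/8$. Call $c_i=(i,j(i))$ the *crease site*. Then
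$$M_i:=\sum_{j\ne j(i)}\|H(i,j)\|_*<\delta/4.$$
By (1),
$$|p(i,j)|\le M_i\ \ (j\le j(i)),\qquad|p(i,j)-p^+|\le M_i\ \ (j>j(i)),\qquad|H(c_i)e_2-p^+|\le M_i.\tag{11}$$
In particular, $|H_{12}|\le\delta/2$ throughout a quiet column.

**Step 2, defects.** For $\tau\in(\delta,2\delta)$, label a site *low* if $p_2<\tau$, *high* if $p_2>a-\tau$, and *middle* otherwise. Call $r$ *regular* if $\|H(r)\|_*\le\delta$ and the sites $r$, $r+e_1$, $r+e_2$ have the same label. Let $\mathcal R$ be the set of regular sites that are low or high.

In a quiet column, (11) shows that sites up to $c_i$ are low and the others are high. Each has the same label as its right neighbour, and all except $c_i$ lie in $\mathcal R$.

A *defect* is a non-regular site in a non-quiet column. Every non-quiet column contains one. For uniformly random $\tau$, a site is non-regular with probability at most $4\min(1,\|H\|_*/\delta)\le4f(H)/g(\delta)$. We can therefore fix $\tau$ so that the number $N$ of defects satisfies
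$$N\le\frac4{g(\delta)}\Big(1+\frac{g(a)}\omega\Big)X=:C_\delta X.\tag{12}$$

Let $i<i'$ be quiet columns. Each row between their crease heights contains a horizontal change of label between them, and the left endpoint of such a change is a defect. Hence
$$|j(i)-j(i')|\le\text{the number of defects in the columns between }i\text{ and }i'.\tag{13}$$
Since $m\ne0$, we have $N\ge1$ and $X>0$. We may assume $t_*:=nL/(8N)>1$. Otherwise (10) is trivial with $C_\eta=8C_\delta/L$.

**Step 3, the energy left for regular sites.** Put
$$M=\sum_{\mathcal R}\|H\|_*,\qquad Y=\sum_{\mathcal R}\big(\|H\|_*-\kappa|H_{22}|\big)\ge(1-\kappa)M.$$
In any column, let $z$ be the sum of $|H_{22}|$ over its sites in $\mathcal R$. The sum over its other sites is at least $a-z$. It is also at least $a-4\delta$, because the projection of $p_2$ onto $[2\delta,a-2\delta]$ does not change at sites of $\mathcal R$. These other sites therefore cost at least
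$$g(a-\min(z,4\delta))\ge g(a)-g'(a-4\delta)z.$$
It follows that $X\ge g'(\delta)M-g'(a-4\delta)\sum_{\mathcal R}|H_{22}|$. By continuity of $g'$, we can fix $\delta$ so that
$$Y\le(1+\eta)X,\qquad\sum_{i\text{ quiet}}M_i\le M\le CX.\tag{14}$$

**Step 4, a Lipschitz graph through the terraces.** Two intersecting balls with centres $z_1,z_2$ and radii $\rho_1,\rho_2$ lie in the ball with radius $\rho_1+\rho_2$ and centre $(\rho_1z_1+\rho_2z_2)/(\rho_1+\rho_2)$. We call this replacement *merging*. All families below are periodic with total radius at most $n/4$ per period, so no ball meets its own translates.

For each defect, take the interval of radius $1/L$ about its column. Merge until the closed intervals are disjoint. A resulting interval $I$ has centre $x_I$ and radius $N_I/L$, where $N_I$ is the number of defects in its columns.

Outside these intervals, let $\gamma(x_1)$ be the common crease height of the nearby columns. Interpolate linearly inside them. By (13), $\gamma$ is $L$-Lipschitz, and its increments $d_I$ over the intervals satisfy
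$$|d_I|\le N_I,\qquad\sum_Id_I=m.$$

From now on, *ellipse* means a closed ball for the norm $(x_1^2+x_2^2/b^2)^{1/2}$. Let $B_I$ be the ellipse with centre $(x_I,\gamma(x_I))$ and radius $2N_I/L$. Since $L\le b/(10R)$, its interior contains the rectangle
$$\operatorname{dist}(x_1,I)\le R+2,\qquad|x_2-\gamma(x_I)|\le N_I+R+3.$$
Let $x$ lie outside the interiors of all $B_I$. If $x_1$ is farther than $R+2$ from every interval, then

- **(A)** all columns within $R+2$ of $x_1$ are quiet and have crease height $\gamma(x_1)$.

Otherwise, the rectangle and (13) show that

- **(B)** $|x_2-\gamma(x_1)|>R$, and no crease site is within sup-distance $R+1$ of $x$.

**Step 5, growing ellipses.** Merge the $B_I$ until they are disjoint. Let a parameter $t$ increase from 1 to $t_*$. Dilate each ellipse about its centre so that its radius is proportional to $t$, and merge whenever two touch. This is the construction of [17, 18]. The boundaries sweep out annuli with disjoint interiors, and they avoid the interiors of all $B_I$.

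For an ellipse $B$ of this family, with centre $z$ and radius $\rho\ge2/L$, put $d(B)=\sum_{B_I\subset B}d_I$. For each $t$,
$$\sum_B|d(B)|\ge|m|,\qquad|d(B)|\le L\rho/2,\qquad|\gamma(x_1)-z_2|\le2L\rho\quad(x\in B).\tag{15}$$
The last bound holds because $z$ is a convex combination of points of the graph of $\gamma$ that lie in $B$.

Call $B$ *free* if no defect is within sup-distance $R+1$ of $\partial B$. In that case, every site within this distance is a crease site or belongs to $\mathcal R$. To see this, note that these sites form a connected subset of the lattice. The graph of $\gamma$ meets $\partial B$, necessarily at a point of type (A), so the subset contains a low site. An edge joining a middle site to a site with another label has a defect as its left or lower endpoint. Hence the subset contains no middle site.

**Step 6, an identity on each ellipse.** Let $\beta_0,\beta_1,\beta_2$ be obtained by convolving $\frac2R\zeta(\frac2R\,\cdot)$ with $1_{[-1,0]}$ once, twice and three times. These densities are supported in $[-R,R]$, and $\sum_{i\in\mathbb Z}\beta_l(\cdot-i)=1$. Define
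$$\tilde U(x)=\sum_{r\in\mathbb Z^2}U(r)\,\beta_2(x_1-r_1)\beta_2(x_2-r_2).$$
Summation by parts gives $\partial_{kl}\tilde U(x)=\sum_{r\in\mathbb Z^2}K_{kl}(x-r)H_{kl}(r)$, where
$$K_{11}=\beta_0\otimes\beta_2,\qquad K_{12}=K_{21}=\beta_1\otimes\beta_1,\qquad K:=K_{22}=\beta_2\otimes\beta_0.$$
These kernels satisfy $|K_{kl}-K|+|\nabla K_{kl}|\le CR^{-3}$.

Parametrize $\partial B$ by $x=z+\rho\xi(\vartheta)$, with $\xi=(\cos\vartheta,b\sin\vartheta)$. The derivative of $\rho\,\xi\cdot\nabla\tilde U-\tilde U$ in $\vartheta$ is $\rho^2\,\xi\cdot\nabla^2\tilde U\xi'$. Therefore
$$\int_0^{2\pi}2\,\xi\cdot\nabla^2\tilde U\,\xi'\,d\vartheta=0.\tag{16}$$

The matrix $S=\xi\otimes\xi'+\xi'\otimes\xi$ satisfies $\pm S\le\xi\otimes\xi+\xi'\otimes\xi'=\operatorname{diag}(1,1-\kappa)$. So $\pm S\pm\kappa e_2\otimes e_2$ has operator norm at most 1, for all choices of signs. This gives
$$2|\xi\cdot H\xi'|\le\|H\|_*-\kappa|H_{22}|.\tag{17}$$

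**Step 7, the contribution of the crease.** Let $B$ be free and $x\in\partial B$. The crease sites contribute to the integrand of (16) only in case (A) with $|x_2-\gamma(x_1)|\le R$. There, (15) gives $|\xi_2|\le2L+R/\rho\le CRL$.

In case (A), $H(c_i)e_1=p(c_{i+1})-p(c_i)$ for the relevant columns. Summing by parts and using (11), the entries $H_{11}$ and $H_{12}$ contribute at most $CR^{-3}M_i$ for each nearby crease site. For the last entry, (11) gives $|H_{22}(c_i)-a|\le M_i$. In both cases (A) and (B), the sum of $K(x-c_i)$ over all crease sites is $\beta_0(x_2-\gamma(x_1))$.

Let $Q$ be the indicator of $[-R-1,R+1]^2$. Treating the sites of $\mathcal R$ with (17), we obtain
$$\big|2\,\xi\cdot\nabla^2\tilde U\xi'-2a\,\xi_2\xi_2'\,\beta_0(x_2-\gamma(x_1))\big|\le W(x),\tag{18}$$
where, with sums over the whole lattice,
$$\begin{aligned}W(x)={}&\sum_{r\in\mathcal R}\Big[\big(\|H(r)\|_*-\kappa|H_{22}(r)|\big)K(x-r)+CR^{-3}\|H(r)\|_*Q(x-r)\Big]\\&+C\sum_{i\text{ quiet}}M_i\big[R^{-3}Q(x-c_i)+RL\,K(x-c_i)\big].\end{aligned}$$
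The function $W$ does not depend on $B$. By (14), choosing $R$ large and then $L$ small gives
$$\int W\le Y+C(R^{-1}+RL)M\le(1+2\eta)X.\tag{19}$$

Green's theorem evaluates the main term in (18):
$$\oint_{\partial B}(x_2-z_2)\beta_0(x_2-\gamma(x_1))\,dx_2=-\iint_B(x_2-z_2)\beta_0'(x_2-\gamma(x_1))\gamma'(x_1)\,dx=d(B).$$
For the last equality, the integrand is supported in the sets $\{x_1\in I,\ |x_2-\gamma(x_1)|\le R\}\subset B_I$, and each of these contributes $d_I$. Combining this with (16) and (18), every free ellipse satisfies
$$\frac{2a|d(B)|}{\rho^2}\le\int_0^{2\pi}W(z+\rho\xi)\,d\vartheta.\tag{20}$$

**Step 8, summation over scales.** The area element is $b\rho\,d\rho\,d\vartheta$, and $d\rho/\rho=dt/t$. Integrating (20) over the disjoint annuli and using (19) gives
$$2ab\int_1^{t_*}\sum_{B\text{ free}}|d(B)|\,\frac{dt}t\le(1+2\eta)X.$$

It remains to count the ellipses that are not free. In the coordinates $(x_1,x_2/b)$, their boundaries are circles of radius at least $2R'$ that pass within $R'=2(R+1)/b$ of a defect. Such a circle has length at least $2R'$ inside the disc of radius $2R'$ about that defect. The annuli are disjoint, so comparing areas shows that each defect excludes radii of total measure at most $2\pi R'$. By (15) and (12),
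$$2ab\int_1^{t_*}\sum_{B\text{ not free}}|d(B)|\,\frac{dt}t\le2ab\cdot\frac L2\cdot2\pi R'N\le CRL\,C_\delta X\le\eta X,$$
once $L$ is small enough. Adding the two estimates and using (15) gives
$$2ab|m|\log t_*\le(1+3\eta)X.$$
By (12), $t_*\ge nL/(8C_\delta X)$. This proves (10) and completes the proof of Theorem 3. ∎
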